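# A Dyadic-Search Prediction-Correction Method That Is Nearly Instance Optimal Relative to Local Euclidean Smoothness

Claude

*Autonomous unpublished manuscript*

We give a deterministic first-order method for minimizing a finite convex function $f$, such as $\theta_1(x)+\theta_2(Ax)$, over a known compact convex set of Euclidean radius $R$. The method receives no smoothness information. Let $M$ bound the subgradients on that set, let $\varepsilon$ be the accuracy, and let $\Lambda=\log(3+MR/\varepsilon)$. For each $f$ separately, we compare the method with the best randomized method for the functions that are locally no rougher than $f$. These are the convex functions whose second differences at each point are bounded, after one fixed linear contraction, by an average of those of $f$ at $O(\Lambda^2)$ points. The competitor works and queries in a Euclidean ball of radius $R$ and arbitrary dimension. If it needs $T$ oracle calls, our method needs $O(\Lambda^9(1+T))$. Only oracle calls are counted. The proof rests on one integer invariant of the problem, which also gives explicit rates. For example, a convex maximum of $r$ unknown $L$-smooth functions is minimized with $O(\Lambda^5(r+\sqrt{rLR^2/\varepsilon}))$ calls, each returning one value and one subgradient.

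## 1. Introduction

We study the separable convex problem

$$\min\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax-y=0,\quad x\in\mathcal X,\ y\in\mathcal Y. \tag{1}$$

The sets are closed and convex. The functions are convex and finite everywhere, but need not be differentiable. Suppose that a feasible $x^0\in R^n$ is known, together with a bound $R$ on its distance to an optimal $x$. Eliminating $y$ gives

$$f^*=\min_{x\in\mathcal W}f(x), \tag{2}$$

where $f(x)=\theta_1(x)+\theta_2(Ax)$ and $\mathcal W=\{x\in\mathcal X: Ax\in\mathcal Y,\ \|x-x^0\|\le R\}$. Our results hold for every finite convex $f$ and every known closed convex $\mathcal W\ni x^0$ lying within distance $R$ of $x^0$. An *oracle call* returns the value and one subgradient at a point. We let $M$ bound the norms of the subgradients on $\mathcal W$, fix $\varepsilon>0$, and put $\Lambda=\log(3+MR/\varepsilon)$.

Zeng, Yang, and Peng [1], following He, Liao, and Qian [2], solve (1) by explicit prediction steps, a line search, and a correction. The search is meant to fit the method to the functions at hand. Their analysis assumes differentiability and gives no rate, while their experiments use subgradients of the $l_1$-norm. This raises a basic question: how much of the unknown regularity of an objective can a search exploit?

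Existing answers treat one family of assumptions at a time. The universal methods of Lan [3] and Nesterov [4] are optimal for all Hölder classes, and Grimmer [5] extends this to sums. Liu et al. [6] adapt to the Hessian spectrum for quadratics and for functions with a Lipschitz Hessian. Lin and Zhang [7] adapt to unknown smooth pieces. Other classes and geometries have their own methods and lower bounds [8, 9]. Function-by-function benchmarks have been studied for stochastic oracles by Zhu et al. [10].

We use a benchmark that does not require choosing a family of assumptions. Denote the second difference by

$$\delta f(x;d)=f(x+d)+f(x-d)-2f(x).$$

**Definition 1.** A convex function $g:R^{n'}\to R$ is *$k$-dominated by $f$* if there is a linear map $T:R^{n'}\to R^n$ with $\|T\|\le1$ and the following property. For every $x$ there are points $x_1,\dots,x_k\in R^n$ and weights $w_i\ge0$ of sum one such that

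$$\delta g(x;d)\le\sum_{i=1}^k w_i\,\delta f(x_i;Td)\qquad\text{for all } d\in R^{n'}. \tag{3}$$

Consider all $M$-Lipschitz functions $g$ of this kind, in all dimensions. Let $\mathrm{Opt}_k(f)$ be the least number of calls with which a randomized method finds an $\varepsilon$-minimizer of each such $g$ on $\{\|x\|\le R\}$, with probability at least $1/2$. The method queries in that ball. It may depend on $f,k,M,R,\varepsilon$, and $n'$.

A dominated function inherits the Lipschitz constant of $\nabla f$ and every other bound $\delta f(x;d)\le\omega(\|d\|)$ with $\omega$ nondecreasing. It inherits anisotropic bounds up to composition with $T$. Since $k$ will be small, it also inherits regularity that changes from point to point. For instance, for $C^2$ functions the number of Hessian eigenvalues above a threshold grows by at most the factor $k$.

Our main result, Theorem 13, is that one method solves (2) to accuracy $\varepsilon$ within

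$$C\Lambda^9\bigl(1+\mathrm{Opt}_k(f)\bigr),\qquad k=\lceil243\Lambda^2\rceil, \tag{4}$$

calls, for every $f$. Thus a method that is much faster on $f$ must lose that advantage on some function locally no rougher than $f$. We know of no earlier bound of this kind.

The benchmark is Euclidean and high dimensional. It does not reward knowledge of the coordinates, the shape of $\mathcal W$, or a growth condition. Our method does not alternate between the blocks, and it solves auxiliary convex programs exactly, at a cost that is not counted.

Throughout, $C$ denotes absolute constants, $\|v\|_H^2=v^THv$, and $\sigma_i$ is the $i$th largest singular value. We write $v\in\partial_hf(y)$ if $f(x)\ge f(y)+v^T(x-y)-h$ for all $x$.

Section 2 states the method. Section 3 proves two properties of its iterates, and Section 4 turns them into a complexity bound. Section 5 proves the lower bound and (4). Section 6 derives explicit rates, and Section 7 concludes.

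## 2. Method Description

The method keeps a point $y\in\mathcal W$, a lower bound $\underline f\le f^*$, and a power of two $N$. For $1\le j\le N$, define the *checkpoints*

$$\mathcal C(j)=\{a2^e:\ a,e\ge0\text{ integers},\ 2^e\le N,\ a2^e<j\le(a+2)2^e\}.$$

There are at most $2\log_2N+2$ of them.

**Dyadic-Search Prediction-Correction (DSPC) Method.** Start with $y=x^0$ and $N=1$, and let $\underline f$ be the minimum over $\mathcal W$ of a linearization of $f$ at $x^0$. While $\Delta=f(y)-\underline f$ exceeds $\varepsilon$, perform the following *round*. Set

$$y^0=y,\qquad c=\underline f+\frac\Delta2,\qquad \beta=R\sqrt{\frac{10}N},\qquad \eta=\frac{\Delta}{4N},$$

and carry out (s1) to (s3) for $j=1,\dots,N$.

(s1) *Prediction.* Let $(z^j,H_j)$ minimize the merit function

$$\Phi(z,H)=\beta^{-2}\|z-x^0\|^2+\operatorname{tr}H-\log\det H-n \tag{5}$$

over $z\in\mathcal W$ and $H\succ0$, subject to

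$$l_i(z)+\beta\|v_i\|_H\le c,\qquad 1\le i<j. \tag{6}$$

(s2) *Search.* Find $y^j\in\mathcal W$ with $f(y^j)\le f(y^{j-1})$, and a convex combination $l_j$ of linearizations of $f$ at points of $\mathcal W$, such that

$$l_j(u)\ge f(y^j)-\eta\qquad\text{for all }u\in\{z^j\}\cup\{y^i:i\in\mathcal C(j)\}. \tag{7}$$

Let $v_j=\nabla l_j$.

(s3) *Correction.* Let $\underline f_j=\max\{\underline f,\ \min_{\mathcal W}\max_{i\le j}l_i\}$. If $f(y^j)-\underline f_j\le3\Delta/4$, replace $(y,\underline f)$ by $(y^j,\underline f_j)$ and end the round.

(s4) If none of the $N$ tests in (s3) succeeds, the round *fails*. Keep $(y,\underline f)$ and double $N$.

**Remark 2.** (1) The method does not use $M$. Step (s1) is a convex program in $(z,H^{1/2})$, and only (s2) calls the oracle during a round. Always $l_j\le f$ and $\|v_j\|\le M$.

(2) The gap reduction comes from level methods [3, 11]. Step (s1) regularizes the method of inscribed ellipsoids [12], with an objective and constraints like those of confidence-weighted learning [13]. Low-dimensional searches as a source of acceleration go back to Nemirovsky and Yudin [14]; see also [15]. Dyadic windows are common in online learning [16]. Here the search involves past iterates on every time scale, and this yields Lemma 6.

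**Lemma 3.** *Step (s2) can be carried out with at most $C\log(2N)\log(3+MR/\eta)$ calls.*

*Proof.* Parametrize the convex hull of the points in (7) by a standard simplex of dimension $q\le2\log_2N+2$, and apply the center-of-gravity method to $f$. For any convex function whose values on the simplex vary by at most $V$, the best of the first $t$ queries has error at most $V(1-1/e)^{t/q}$ [14].

Let $F$ be the maximum of the collected linearizations. It admits the same oracle answers as $f$, and its values vary by at most $2MR$. Hence, after the stated number of calls, the best observed value is at most $\eta$ plus the minimum of $F$ on the hull. A linear program tests this condition. By duality, some convex combination $l_j$ of the linearizations has the same minimum as $F$. Take $y^j$ to be the best of $y^{j-1}$ and the queried points. □

## 3. Growth of the Merit Function and Flatness of the Cuts

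A failed round produces vectors that span a large volume, although nearby vectors are approximate subgradients at a common point. We prove these facts in turn.

**Lemma 4.** *Step (s1) is well defined. If a round fails, then $V=(v_1,\dots,v_N)$ satisfies*

$$\log\det\Bigl(I+\frac{160R^2}{N\Delta^2}VV^T\Bigr)\ge\frac N{10}. \tag{8}$$

*Proof.* Let $\Phi_j$ be the minimum of (5) under the first $j$ constraints, so that $\Phi_0=0$. Suppose that the $j$th test does not succeed. Then

$$f(y^j)>\underline f+\frac{3\Delta}4,\qquad \underline f_j<\underline f+\frac\Delta4. \tag{9}$$

Thus some $u\in\mathcal W$ has $l_i(u)\le c-\Delta/4$ for all $i\le j$. Together with $H=(I+16\beta^2\Delta^{-2}\sum_{i\le j}v_iv_i^T)^{-1}$, it satisfies the first $j$ constraints. The sublevel sets of $\Phi$ are compact, so $\Phi_j$ is attained. Since $\operatorname{tr}H\le n$,

$$\Phi_j\le\frac N{10}+\log\det\Bigl(I+\frac{160R^2}{N\Delta^2}\sum_{i\le j}v_iv_i^T\Bigr).$$

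It remains to show that $\Phi_j\ge\Phi_{j-1}+1/5$.

Write $(z,H)=(z^j,H_j)$, and let $(z',H')$ attain $\Phi_j$. Put $\bar z=(z+z')/2$ and $d=(z-z')/(2\beta)$. By (7) and (9), $l_j(z)>c$. Hence $2v_j^Td>\|v_j\|_{H'}$, and the Cauchy-Schwarz inequality gives

$$d^T(H')^{-1}d\ge\frac14. \tag{10}$$

Choose an invertible $P$ and a positive diagonal $D$ with $H=PDP^T$ and $H'=PD^{-1}P^T$. Then $\log\det(PP^T)$ is the mean of $\log\det H$ and $\log\det H'$. We construct $\bar H$ such that $(\bar z,\bar H)$ satisfies (6) and

$$\Phi(\bar z,\bar H)\le\frac12(\Phi_{j-1}+\Phi_j)-\log\frac98. \tag{11}$$

Suppose first that some entry of $D$ exceeds $2$. Let $E=(D^{1/2}+D^{-1/2})/2$ and $\bar H=PE^2P^T$. The triangle inequality gives $\|v\|_{\bar H}\le(\|v\|_H+\|v\|_{H'})/2$, so (6) holds. Also $I\preceq E^2\preceq(D+D^{-1})/2$ and $\det E^2\ge9/8$. This gives (11).

Otherwise let $\bar H=PP^T+dd^T$. For $i<j$, put $s=(c-l_i(z))/\beta$ and $s'=(c-l_i(z'))/\beta$. Then

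$$\Bigl(\frac{s+s'}2\Bigr)^2=ss'+(v_i^Td)^2\ge\|v_i\|_H\|v_i\|_{H'}+(v_i^Td)^2\ge\|v_i\|_{\bar H}^2,$$

so (6) holds. The trace of $\bar H$ exceeds the mean of the two traces by at most $\|d\|^2$. The first term of (5) at $\bar z$ is below its mean by exactly $\|d\|^2$. Finally, (10) and $D\preceq2I$ give $\|P^{-1}d\|^2\ge1/8$, so $\det\bar H\ge\frac98\det(PP^T)$. Again (11) follows.

The left side of (11) is at least $\Phi_{j-1}$. Therefore $\Phi_j-\Phi_{j-1}\ge2\log(9/8)>1/5$. □

**Definition 5.** A sequence $v_1,\dots,v_N$ is *$\tau$-flat* for $f$ if there are numbers $t_1\le\dots\le t_N\le t_1+\tau$ such that, whenever $i<j$,

$$\{v_i,\dots,v_j\}\subset\partial_{t_j-t_i}f(y)\qquad\text{for some }y\in\mathcal W.$$

Subsequences of a $\tau$-flat sequence are $\tau$-flat. By considering $\lfloor N/b\rfloor$ disjoint blocks, we also see that, for $1\le b\le N$,

$$\text{some $b$ consecutive terms are }(2b\tau/N)\text{-flat}. \tag{12}$$

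**Lemma 6.** *The vectors of a failed round are $(2\log_2N+3)\Delta$-flat.*

*Proof.* For integers $a,e\ge0$ with $2^e\le N$ and $a2^e<N$, define

$$Q_{a,e}=\{j\le N:a2^e<j\le(a+2)2^e\},\qquad \gamma_{a,e}=f(y^{a2^e})-f(y^{\max Q_{a,e}}).$$

By (7) and $l_j\le f$, every $j\in Q_{a,e}$ satisfies $v_j\in\partial_{\gamma_{a,e}+\eta}f(y^{a2^e})$. Set

$$t_j=\eta j+\sum_{a,e}2^{1-e}\gamma_{a,e}\,\bigl|Q_{a,e}\cap\{1,\dots,j\}\bigr|.$$

Given $i<j$, choose $e$ with $j-i\le2^e<2(j-i)$ and $a$ with $a2^e<i\le(a+1)2^e$. Then $Q_{a,e}$ contains $i,\dots,j$, and $t_j-t_i\ge\eta+\gamma_{a,e}$, as required.

For fixed $e$, each index lies in at most two windows. By (9), $\sum_a\gamma_{a,e}\le2(f(y^0)-f(y^N))\le\Delta/2$. Hence $t_N\le\Delta/4+2\Delta(\log_2N+1)$. □

## 4. Convergence Analysis

The determinant in (8) resembles the information gain of bandit theory [17]. The quantity that governs our method combines it with flatness.

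**Definition 7.** A sequence $v_1,\dots,v_N$ is a *chain* for $f$ if, for some $\Delta\ge\varepsilon$, it is $\Delta$-flat and

$$\sigma_N(v_1,\dots,v_N)\ge G:=\frac{\Delta\sqrt N}{R}. \tag{13}$$

Let $\chi(f)$ be the greatest length of a chain, or zero if there is none. It depends on $\mathcal W$, $R$, and $\varepsilon$, and it is at most $n$.

We use restricted invertibility in the form given by Spielman and Srivastava [18]. If $u_1,\dots,u_N\in R^q$ satisfy $\sum_ju_ju_j^T=I$, then some $\lfloor q/4\rfloor$ of them form a matrix whose least singular value is at least $\frac12\sqrt{q/N}$.

**Lemma 8.** *Let $\Delta\ge\varepsilon$ and $K\ge1$. Suppose that $V=(v_1,\dots,v_N)$ is $K\Delta$-flat and has at least $N/K$ singular values that are at least $(\Delta/R)\sqrt{N/K}$. If $b=\lfloor N/(16K^2)\rfloor\ge1$, then some subsequence is a chain of length $b$.*

*Proof.* Let $q=\lceil N/K\rceil$, and let $u_j\in R^q$ list the $j$th entries of the leading $q$ right singular vectors of $V$. Then $\sum_ju_ju_j^T=I$ and $\|Va\|\ge\sigma_q(V)\|\sum_ja_ju_j\|$ for all $a$. Restricted invertibility gives at least $N/(8K)$ columns of $V$ with least singular value at least $\Delta\sqrt N/(2KR)\ge\Delta\sqrt b/R$. By (12), some $b$ of these columns are $(16bK^2\Delta/N)$-flat, hence $\Delta$-flat. □

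**Theorem 9.** *The DSPC method stops with $f(y)-f^*\le\varepsilon$ after at most $C\Lambda^5(1+q)$ calls, where $q$ is zero or the length of a chain whose vectors have norm at most $M$. In particular, it uses at most $C\Lambda^5(1+\chi(f))$ calls.*

*Proof.* Consider a failed round, and put $a_i=160R^2\sigma_i(V)^2/(N\Delta^2)$ for $i\le N$. By (8) and $\|v_j\|\le M$,

$$\sum_i\log(1+a_i)\ge\frac N{10},\qquad\sum_ia_i\le160\Bigl(\frac{MR}\varepsilon\Bigr)^2.$$

Thus $N\le1600(MR/\varepsilon)^2$, and each $\log(1+a_i)$ is at most $5\Lambda$. The terms with $a_i\le1/20$ contribute at most $N/20$, so at least $N/(100\Lambda)$ indices have $a_i>1/20$. By Lemma 6, the hypotheses of Lemma 8 hold with $K=3200\Lambda$.

Let $N_*$ be the final value of $N$. Either $N_*=1$, or a round of length $N_*/2$ has failed. Hence $\log N_*\le C\Lambda$ and $N_*\le C\Lambda^2(1+q)$, with $q$ as stated.

The initial gap is at most $MR$, so at most $C\Lambda$ rounds succeed. The failed rounds have at most $N_*$ steps in total. By Lemma 3, each step uses at most $C\Lambda^2$ calls. This proves the count. The accuracy follows from $\underline f\le f^*$. □

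## 5. Optimality Analysis

We now convert an arbitrary chain for $f$ into a hard function dominated by $f$. Flatness forces large second differences of $f$ only for long displacements. The first lemma obtains them for short displacements as well. A *quadratic seminorm* is the square root of a positive semidefinite quadratic form.

**Lemma 10.** *Let $h>0$, let $\mathcal V\subset\partial_hf(y)$ be finite and nonempty, and put $o(d)=\max_{v,v'\in\mathcal V}(v-v')^Td$. Let $\nu\le o$ be a quadratic seminorm. There are points $x^\pm$ such that*

$$\begin{aligned}\nu(d)^2/h&\le8\bigl[\delta f(x^+;d)+\delta f(x^-;d)\bigr]&&\text{if }o(d)\le4h,\\ o(d)&\le2\,\delta f(y;d)&&\text{if }o(d)>4h.\end{aligned} \tag{14}$$

*Proof.* The function $\varphi(d)=\delta f(y;d)$ is convex and even, with $\varphi(0)=0$ and $\varphi\ge o-2h$. This gives the second inequality.

Let $\omega=\min\{\nu^2/(16h),\nu/2\}$. On the set $\{\varphi\le\omega\}$, which contains $0$, we have $\nu\le4h$ and $\varphi\le2h$. The closed symmetric convex set $\{\varphi\le2h\}$ is the sum of a compact set and a subspace. Both $\varphi$ and $\nu$ are bounded on that subspace, so by convexity they are invariant under translations along it. Consequently $\varphi-\omega$ has a global minimizer $d^*$, and $\nu(d^*)\le4h$.

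If $\nu(d)\le4h$, then $\omega=\nu^2/(16h)$ at $d^*$ and at $d^*\pm d$. Minimality gives

$$\delta\varphi(d^*;d)\ge\delta\omega(d^*;d)=\frac{\nu(d)^2}{8h}.$$

The left side equals $\delta f(y+d^*;d)+\delta f(y-d^*;d)$. Take $x^\pm=y\pm d^*$. □

The hard function is a smoothed maximum of coordinates, as in [14, 19]. We need a smoothing whose curvature, at any one point, is accounted for by only a few intervals of coordinates.

Let $2m=2^\kappa$ with an integer $\kappa\ge1$, and let $S\subset\{1,\dots,2m\}$ have $m$ elements. Let $\mathcal P$ be the probability simplex in $R^S$. The letter $I$ ranges over the dyadic intervals $\{a2^e+1,\dots,(a+1)2^e\}\subset\{1,\dots,2m\}$, and $s$ ranges over $S$. Define the mass, tail, and entropy

$$\mu_I(p)=\sum_{s\in I}p_s,\qquad q_I(p)=\sum_{s>\max I}p_s,\qquad E_I(p)=\sum_{s\in I}p_s\log\frac{\mu_I(p)}{p_s},$$

where terms with $p_s=0$ vanish. The function $E_I$ is concave, and $0\le E_I\le\kappa\mu_I$. Put $\xi_I=\kappa q_I-E_I$ and $\rho=1/(16m^2)$. Let $\phi(t)=4m^2t^2$ for $t\le2\rho$, continued affinely with slope one. Define

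$$\psi(p)=\sum_I|I|\bigl[8\,\xi_I(p)_++q_I(p)^2\bigr]+\sum_s\bigl[\phi(p_s)+2sp_s\bigr], \tag{15}$$

$$g_0(z)=\max_{p\in\mathcal P}\{p^Tz-\psi(p)\}. \tag{16}$$

For $I$ meeting $S$, let $o_I(d)=\max_{s,s'\in I\cap S}(d_s-d_{s'})$. An *elementary term* is a function

$$\omega_{I,\nu}(d)=\begin{cases}\nu(d)^2/|I|,&o_I(d)\le4|I|,\\ o_I(d),&o_I(d)>4|I|,\end{cases}$$

where $\nu\le o_I$ is a quadratic seminorm on $R^S$.

**Lemma 11.** *The function $g_0$ is convex, differentiable, and $1$-Lipschitz. Moreover:*

*(i) $\max_sz_s-41m\kappa^2\le g_0(z)\le\max_sz_s$.*

*(ii) If $i\in S$ and $z_s<z_i+1$ for all $s>i$, the maximizer in (16) vanishes at all $s>i$.*

*(iii) For each $z$, the function $\frac12\delta g_0(z;\cdot)$ is bounded by a sum of at most $9\kappa^2$ elementary terms.*

*Proof.* The squared tails make $\psi$ strictly convex on $\mathcal P$. So the maximizer is unique and equals $\nabla g_0(z)$. Since $\sum_I|I|=2m(\kappa+1)$, we have $0\le\psi\le41m\kappa^2$, which gives (i).

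For (ii), suppose that $p$ has mass $t>0$ beyond $i$, and move this mass to $i$. The term of $I$ in (15) is unchanged if $\max I<i$ and becomes zero otherwise. The terms $\phi(p_s)$ increase by at most $t$ in total, and the linear terms decrease by at least $2t$. Thus $\psi$ decreases by at least $t$, while $p^Tz$ decreases by less than $t$. So $p$ is not the maximizer.

We prove (iii) in three steps.

*Step 1: a bound on the remainder.* Let $\psi_\lambda$ be (15) with $\lambda_I\xi_I$ in place of $(\xi_I)_+$, where $\lambda_I\in[0,1]$. The function $p^Tz-\psi_\lambda(p)$ has a saddle point $(p,\lambda)$, with value $g_0(z)$. Call $I$ *on* if $\lambda_I\ge1/2$ and *off* otherwise. An off interval has $\xi_I(p)\le0$. Below, primes denote values at a variable point $p'\in\mathcal P$, and unprimed quantities are taken at $p$. We have

$$\psi(p')\ge\psi_\lambda(p')+4\sum_{I\text{ off}}|I|(\xi_I')_+. \tag{17}$$

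Extend $-E_I$ by $+\infty$ when a coordinate in $I$ is negative. It is then the support function of $\{b\in R^{I\cap S}:\sum_se^{b_s}\le1\}$. The barycenter of $\mathcal P$ lies in the relative interior of every domain involved. By the sum rule [20, Theorem 23.8], $z$ is a sum of subgradients at $p$ of the summands of $\psi_\lambda$ and a normal vector to $\mathcal P$. Hence $g_0(z)-p'^Tz+\psi_\lambda(p')$ is at least the sum of the linearization errors of these summands, each of which is nonnegative.

For an on interval $I$ meeting $S$, let $b$ be the chosen subgradient of $-E_I$, and let $\pi_I$ be the probability vector proportional to $(e^{b_s})$. The linearization error of $-E_I$ is

$$-E_I'-\sum_{s\in I}b_sp_s'\ \ge\ \mathrm{KL}_I:=\sum_{s\in I}p_s'\log\frac{p_s'}{\mu_I'\pi_{I,s}}\ \ge0.$$

It vanishes at $p'=p$, so $p_s=\mu_I\pi_{I,s}$ on $I\cap S$. Put $\mathrm{KL}_I=0$ when $I$ misses $S$, and let $e_s\ge0$ be the linearization error of $\phi$ from $p_s$ to $p_s'$. With (17), we obtain

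$$g_0(z+d)-g_0(z)-p^Td\le\max_{p'\in\mathcal P}\{(p'-p)^Td-\Pi(p')\}, \tag{18}$$

where

$$\Pi(p')=4\sum_{I\text{ on}}|I|\,\mathrm{KL}_I+4\sum_{I\text{ off}}|I|(\xi_I')_++\sum_I|I|(q_I'-q_I)^2+\sum_se_s. \tag{19}$$

*Step 2: a short partition.* Let $K=2\kappa+2$, so that $2^{-K}=\rho$. Starting from $\{1,\dots,2m\}$, halve an interval whenever it has length at least two and is among the $K$ leftmost off intervals of its length. This ends with at most $K\kappa+1$ blocks. Each block is a singleton, is on, or has at least $K$ off intervals of its own length to its left. Call a block *late* if it is of neither of the first two kinds.

Suppose that there is a late block of length $w$, and let $I_1,\dots,I_K$ be the leftmost off intervals of that length, in order. Since $q_I'-\mu_I'\le(\xi_I')_+$, we have

$$2q'_{I_a}\le q'_{I_{a-1}}+(\xi'_{I_a})_+,$$

with $q'_{I_0}=1$. Therefore $q'_{I_K}\le\rho+\frac12\sum_a(\xi'_{I_a})_+$. All late blocks of length $w$ lie beyond $I_K$. Taking $p'=p$ shows that each has $\mu_J\le\rho$. For general $p'$, summing over the lengths gives

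$$4\sum_{I\text{ off}}|I|(\xi_I')_+\ge8\sum_{J\text{ late}}|J|(\mu_J'-\rho)_+. \tag{20}$$

*Step 3: estimates between and within blocks.* List the blocks that meet $S$ as $J_1,\dots,J_t$, from left to right. For those that are off, let $\pi_J$ be uniform on $J\cap S$. Let $\bar d_J$ and $\nu_J(d)$ be the mean and standard deviation of $d$ under $\pi_J$. Summation by parts gives

$$(p'-p)^Td=\sum_{a<t}(q'_{J_a}-q_{J_a})(\bar d_{J_{a+1}}-\bar d_{J_a})+\sum_{a\le t}X_{J_a}, \tag{21}$$

where $X_J=\sum_{s\in J}(p_s'-p_s)(d_s-\bar d_J)$. We charge these terms to separate parts of $\Pi$, using (19) and (20).

For $a<t$, let $I$ be the smallest dyadic interval containing $J_a\cup J_{a+1}$, and let $I^-$ be its left half. Then $J_a$ is the last listed block in $I^-$. So $q_{I^-}=q_{J_a}$ on $\mathcal P$, and different indices $a$ give different intervals $I^-$. Put $\nu(d)=|\bar d_{J_{a+1}}-\bar d_{J_a}|\le o_I(d)$. The $a$th term of the first sum in (21), minus $|I^-|(q'_{I^-}-q_{I^-})^2$, is at most

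$$\min\Bigl\{\frac{\nu(d)^2}{2|I|},\ \nu(d)\Bigr\}\le\omega_{I,\nu}(d).$$

For each listed block,

$$X_J\le\max\{\mu_J,\mu_J'\}\,o_J(d). \tag{22}$$

This is at most $\omega_{J,\nu_J}(d)$ if $J$ is a singleton or $o_J(d)>4|J|$. Otherwise $o_J(d)\le4|J|$, and there are three cases.

(a) The block is on. Then $\sum_{s\in J}p_s(d_s-\bar d_J)=0$. The variational formula for relative entropy and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$X_J-4|J|\,\mathrm{KL}_J\le4|J|\mu_J'\log\sum_{s\in J}\pi_{J,s}\exp\Bigl(\frac{d_s-\bar d_J}{4|J|}\Bigr)\le\frac{\nu_J(d)^2}{|J|}.$$

(b) The block is late and $\mu_J'\ge2\rho$. By (22), $X_J\le4|J|\mu_J'\le8|J|(\mu_J'-\rho)$, which (20) absorbs.

(c) The block is late and $\mu_J'<2\rho$. Then $e_s=4m^2(p_s'-p_s)^2$ on $J\cap S$, and

$$X_J-\sum_{s\in J}e_s\le\sum_{s\in J}\frac{(d_s-\bar d_J)^2}{16m^2}\le\frac{\nu_J(d)^2}{|J|}.$$

Thus (18) is bounded by a sum of at most $2K\kappa+1\le9\kappa^2$ elementary terms, chosen independently of $d$ and $p'$. These terms are even. Adding the bounds for $d$ and $-d$ proves (iii). □

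**Theorem 12.** *Suppose that $f$ has a chain of length $N$ whose vectors have norm at most $M$. If $2m=2^\kappa$ with an integer $\kappa\ge1$ and $10^6m\kappa^4\le N$, then $\mathrm{Opt}_k(f)\ge m$ for $k=27\kappa^2$.*

*Proof.* Take $\Delta$ and $G$ from (13), and put $h=2\Delta/N$. By (12), some $m$ consecutive vectors are $mh$-flat. Let $t_1,\dots,t_m$ be their numbers from Definition 5, and set

$$s_j=j+\Bigl\lfloor\frac{t_j-t_1}h\Bigr\rfloor,\qquad S=\{s_1,\dots,s_m\}\subset\{1,\dots,2m\}.$$

Index these vectors by $S$, and let $V$ be their matrix. For $i<j$ we have $t_j-t_i\le h(s_j-s_i)$. Hence, whenever $I$ contains two or more points of $S$, the vectors indexed by $I\cap S$ lie in one set $\partial_{h|I|}f(y_I)$.

The map $T=GV(V^TV)^{-1}$ satisfies $\|T\|\le1$ and $V^TTd=Gd$. Apply Lemma 10 with $h|I|$ in place of $h$ and with the seminorm $\nu(V^T\cdot)$. For each elementary term, this gives three points such that

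$$h\,\omega_{I,\nu}\Bigl(\frac Ghd\Bigr)\le8\sum_{i=1}^3\delta f(x_i;Td)\qquad\text{for all }d\in R^S. \tag{23}$$

When $|I\cap S|=1$, the left side is zero and any three points will do.

Let $U=(u_1,\dots,u_m)$ have orthonormal columns in $R^{n'}$, with $u_j$ corresponding to $s_j$. Define

$$g(x)=\frac h{16k}\,g_0\Bigl(\frac GhU^Tx\Bigr).$$

By Lemma 11(iii) and (23), $g$ satisfies (3) with the map $TU^T$ and weights $1/k$. We add arbitrary points if fewer than $k$ are used. Since $G\le M$, the function $g$ is $M$-Lipschitz.

The rest is the usual random rotation argument; see [21]. Choose $U$ uniformly at random. Consider a method that queries $x^1,\dots,x^{m-1}$ and outputs $x^m$, all in the ball of radius $R$. Simulate it by answering its $i$th call with the function obtained by restricting $p$ in (16) to $\{s_1,\dots,s_i\}$. On inconsistent answers, let it continue arbitrarily in the ball.

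In this simulation $x^i$ depends only on $u_1,\dots,u_{i-1}$ and the random seed. For $j\ge i$, the expectation of $(u_j^Tx^i)^2$ is therefore at most $R^2/(n'-m)$. If $n'$ is large, then with probability greater than $1/2$,

$$|u_j^Tx^i|<\frac h{2G}\qquad\text{for all }1\le i\le j\le m.$$

On this event, Lemma 11(ii) shows that all simulated answers are the true ones. By Lemma 11(i), applied to the last coordinate, $16k\,g(x^m)\ge-42hm\kappa^2$. At the feasible point $\bar x=-Rm^{-1/2}\sum_ju_j$ we have $16k\,g(\bar x)\le-GR/\sqrt m$. Thus

$$g(x^m)-g(\bar x)\ge\frac{\Delta}{432\kappa^2}\Bigl(\sqrt{\frac Nm}-\frac{84\kappa^2m}N\Bigr)>\Delta\ge\varepsilon.$$

For some fixed $U$, the method therefore fails with probability greater than $1/2$. □

**Theorem 13.** *For every finite convex $f$ and every $k\ge243\Lambda^2$, the DSPC method solves (2) to accuracy $\varepsilon$ with at most $C\Lambda^9(1+\mathrm{Opt}_k(f))$ oracle calls.*

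*Proof.* Let $q$ be as in Theorem 9. If $q<10^6$, that theorem suffices. Otherwise (13) gives $q\le(MR/\varepsilon)^2$. Let $m$ be the largest power of two with $10^6m\kappa^4\le q$, where $\kappa=\log_2(2m)$. Then $\kappa\le\log_2q\le3\Lambda$, so $27\kappa^2\le k$. Maximality gives $q\le C\Lambda^4m$. Since $\mathrm{Opt}_k(f)$ is nondecreasing in $k$, Theorem 12 gives $m\le\mathrm{Opt}_k(f)$. □

**Corollary 14.** *Let $\mathcal F$ be a class of finite convex functions that contains every function $k$-dominated by one of its members, for some $k\ge243\Lambda^2$. Suppose that a randomized method solves all $M$-Lipschitz members of $\mathcal F$ with $T$ calls, in the sense of Definition 1. Then the DSPC method needs at most $C\Lambda^9(1+T)$ calls on every $f\in\mathcal F$ whose subgradients on $\mathcal W$ are bounded by $M$.*

*Proof.* Every such $f$ has $\mathrm{Opt}_k(f)\le T$. □

For example, take any function $\omega$ on a Euclidean space. The corollary applies to the class of convex $g$ such that $\delta g(x;d)\le\omega(Bd)$ for all $x,d$, with a linear contraction $B$ that depends on $g$. The method is nearly minimax optimal on all these classes at once.

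## 6. Explicit Rates

Theorem 9 reduces the proof of a rate to an estimate of $\chi$. We first show that the two blocks of (1) can be estimated separately, although the method sees only their sum.

**Proposition 15.** *For finite convex $f_1$ and $f_2$, one has $\chi(f_1+f_2)\le256\,(1+\max\{\chi(f_1),\chi(f_2)\})$.*

*Proof.* Take a chain of length $N\ge256$ for $f_1+f_2$. By [20, Theorem 16.4], we can write $v_j=v_j^1+v_j^2$ so that the conjugates satisfy $(f_1+f_2)^*(v_j)=f_1^*(v_j^1)+f_2^*(v_j^2)$. The Fenchel-Young gaps then add at every point, so $V^i=(v_j^i)_j$ is $\Delta$-flat for $f_i$. By Weyl's inequality, $\sigma_{\lceil N/2\rceil}(V^i)\ge G/2$ for some $i$. Apply Lemma 8 with $K=4$. □

**Proposition 16.** *Let $f$ be finite and convex, and let $L>0$.*

*(i) Let $0\le\alpha\le1$. If $\delta f(y;d)\le L\|d\|^{1+\alpha}$ for all $y\in\mathcal W$ and all $d$ in a fixed subspace of codimension $r$, then*

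$$\chi(f)\le8r+4+\bigl(72LR^{1+\alpha}/\varepsilon\bigr)^{2/(1+3\alpha)}.$$

*(ii) If $f$ is the maximum of $r$ functions with $L$-Lipschitz gradients on $R^n$, then*

$$\chi(f)\le2r+4\sqrt{rLR^2/\varepsilon}.$$

*(iii) If $f\in C^2$ and $\nabla^2f(x)$ has at most $r$ eigenvalues above $L$ at each $x\in R^n$, then*

$$\chi(f)\le(r+1)\bigl(2+12\sqrt{LR^2/\varepsilon}\bigr).$$

*Proof.* Take a chain of length $N$, with $\Delta$ and $G$ as in (13).

(i) Assume $N\ge8r+4$, and let $h=8\Delta/N$. At least $N/4$ of the pairs $v_{2i-1},v_{2i}$ lie in a common set $\partial_hf(y)$, with $y$ depending on the pair. The difference $w$ of such a pair satisfies $w^Td\le\delta f(y;d)+2h$. Let $P$ project onto the given subspace. Taking $d$ along $Pw$, of length $(h/L)^{1/(1+\alpha)}$, gives $\|Pw\|\le3(Lh^\alpha)^{1/(1+\alpha)}$.

These $b\ge N/4>2r$ differences have least singular value at least $\sqrt2G$. After projection, their squared Frobenius norm is at least $2(b-r)G^2\ge bG^2$. Hence $G\le3(Lh^\alpha)^{1/(1+\alpha)}$, which gives $\Delta N^{(1+3\alpha)/2}\le72LR^{1+\alpha}$.

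(ii) Assume $N\ge2r$. By (12), some $2r$ vectors lie in one set $\partial_hf(y)$, with $h=4r\Delta/N$. Let $P$ project onto the orthogonal complement of the $r$ component gradients at $y$. For $d$ in that complement, $f(y+d)\le f(y)+\frac L2\|d\|^2$. Thus each of these vectors has $\|Pv\|^2\le2Lh$. Comparing Frobenius norms gives $rG^2\le4rLh$, that is, $\Delta N^2\le16rLR^2$.

(iii) Assume $N\ge b:=2r+2$. Some $b$ vectors lie in one set $\partial_hf(y)$, with $h=2b\Delta/N$. Let $\nu(d)^2$ be the variance of the $b$ numbers $v_j^Td$. It is at least $G^2\|d\|^2/b$ on the subspace of their span defined by $\sum_jv_j^Td=0$, which has dimension $2r+1$. Letting $d\to0$ in (14) and using Weyl's inequality, we get

$$\frac{G^2}{8bh}\le\sigma_{2r+1}\bigl(\nabla^2f(x^+)+\nabla^2f(x^-)\bigr)\le2L.$$

Hence $\Delta N^2\le32b^2LR^2$. □

**Remark 17.** (1) Up to the factor $\Lambda^5$, part (i) with $r=0$ recovers the universal rates of [3, 4]. With Proposition 15, it recovers the two-term case of [5]. With $\alpha=1$, it gives the dependence on outlying eigenvalues that is known for quadratics; see [6].

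(2) In problem (1), suppose that $\nabla\theta_1$ is $L$-Lipschitz and $\theta_2$ is any finite convex function. Part (i), applied to $\theta_2(Ax)$ on the kernel of $A$, and Proposition 15 give

$$O\bigl(\Lambda^5(1+\operatorname{rank}A+\sqrt{LR^2/\varepsilon})\bigr)$$

calls. Neither a proximal map of $\theta_2$ nor continuity of its subgradients is needed.

(3) In part (ii), suppose also that $f-f^*$ is at least $\mu/2$ times the squared distance to the solution set on $\mathcal W$, with $\mu$ known. Given a certified gap $\Delta$, restart within distance $\sqrt{2\Delta/\mu}$ of the current point, with accuracy $\Delta/2$. Up to logarithmic factors, the total is $r+\sqrt{rL/\mu}$ calls. The bound of Lin and Zhang [7] is $O(r\sqrt{L/\mu}\log(1/\varepsilon))$. For maxima of smooth functions, we thus reduce the coefficient of $\sqrt{L/\mu}$ from $r$ to $\sqrt r$. Their result covers a larger piecewise smooth class and does not require $\mu$.

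## 7. Conclusions

A search over logarithmically many past iterates, combined with a regularized ellipsoid prediction, adapts to the local Euclidean smoothness of any finite convex objective. When the method is slow, its own cuts produce a function that is dominated by the objective and is hard for every randomized method that queries in the ball. This gives near optimality function by function, in the sense of Definition 1.

The result concerns oracle calls. We have not optimized the constants or the power of $\Lambda$, and we make no claim about running time. We do not know whether some method satisfies (4) with $k=1$, or whether the inexpensive explicit steps of [1] can replace (s1).

## References

[1] Y. Zeng, Y. Yang, and Z. Peng, "A line-search-based partial proximal alternating directions method for separable convex optimization," *Journal of Applied Mathematics*, 2014.

[2] B.-S. He, L.-Z. Liao, and M.-J. Qian, "Alternating projection based prediction-correction methods for structured variational inequalities," *Journal of Computational Mathematics*, vol. 24, pp. 693–710, 2006.

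[3] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Mathematical Programming*, vol. 149, pp. 1–45, 2015.

[4] Yu. Nesterov, "Universal gradient methods for convex optimization problems," *Mathematical Programming*, vol. 152, pp. 381–404, 2015.

[5] B. Grimmer, "On optimal universal first-order methods for minimizing heterogeneous sums," *Optimization Letters*, vol. 18, 2024.

[6] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

[7] Z. Lin and Z. Zhang, "Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization," arXiv:2601.14680, 2026.

[8] M. Rudomanov, I. Fomin, A. V. Gasnikov, and F. S. Stonyakin, "Descending Everest, Part I: oracle complexity of convex optimization under $(L_0,L_1)$-smoothness," arXiv:2610.21461, 2026.

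[9] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[10] Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, "Local minimax complexity of stochastic convex optimization," in *Advances in Neural Information Processing Systems*, 2016.

[11] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, "New variants of bundle methods," *Mathematical Programming*, vol. 69, pp. 111–147, 1995.

[12] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady*, vol. 37, pp. 226–230, 1988.

[13] K. Crammer, M. Dredze, and F. Pereira, "Exact convex confidence-weighted learning," in *Advances in Neural Information Processing Systems*, 2008.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

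[15] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: a constructive approach," *Mathematical Programming*, vol. 184, pp. 183–220, 2020.

[16] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *International Conference on Machine Learning*, 2015.

[17] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: no regret and experimental design," in *International Conference on Machine Learning*, 2010.

[18] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel Journal of Mathematics*, vol. 190, pp. 83–91, 2012.

[19] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

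[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.
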